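# Choosing the Line in the Weighted Line-Constrained k-median: Tight Quasi-polynomial Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line-constrained $k$-median problem asks for $k$ facilities on a given line that minimize the total weighted distance from demand points in the plane. We determine its complexity when the line has to be chosen as well. Let $N$ be the bit length of the input, with coordinates and weights written in binary. In $N^{\mathcal O(\log k)}$ time we solve the problem exactly for $L_1$, $L_\infty$ and the squared Euclidean distance, and within additive error $2^{-N}$ for the Euclidean distance. Assuming the Exponential Time Hypothesis (ETH), none of these four problems can be solved in $f(k)N^{o(\log k)}$ or $N^{o(\log N)}$ time. Under ETH, the three exact problems are therefore neither polynomial nor NP-hard. If the direction of the line is prescribed, these three become polynomial, while both bounds remain valid for the Euclidean distance.

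**Keywords:** $k$-median · Parametric shortest paths · Quasi-polynomial time · Exponential Time Hypothesis

## 1 Introduction

Let $P$ be a set of $n$ *demand points* in the plane, where $A\in P$ has a positive weight $w(A)$. In the $k$-median problem we look for a set $Q$ of at most $k$ *facilities* minimizing

$$\sum_{A\in P} w(A)\min_{q\in Q} d(A,q).$$

The problem is NP-hard [13], but it becomes easy if $Q$ must lie on a given *facility line* $\chi$, such as a pipeline or a railroad. Wang and Zhang [17] reduced several cases to finding a minimum weight $k$-link path in a DAG. Gawrychowski and Zatorski [10] constructed a DAG that handles a line of any slope in $L_1$ and $L_\infty$. Together with the recent $k$-link path algorithm of Chi and Lian [7], it solves these cases in near-linear time.

When the pipeline is planned together with its stations, the line is part of the answer. We call this the *collinear $k$-median* problem. In its *free* version $\chi$ is arbitrary, and in its *directed* version the direction of $\chi$ is given. We consider the four distances listed in [10]: Manhattan $L_1$, Chebyshev $L_\infty$, Euclidean $L_2$ and squared Euclidean $L_2^2$. The free version in $L_2^2$ is the weighted planar case of *reduced $k$-means* [8]. Euclidean medians are in general not expressible by radicals [2], so in $L_2$ we allow an additive error $2^{-N}$, where $N$ is the bit length of the input.

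For the $k$-center objective, Brass et al. [4] solved both versions in polynomial time. Alt et al. [1] gave approximation schemes for choosing the line when the sum of radii is minimized. For $k$-median, enumeration gives $N^{\mathcal O(k)}$ time. We are not aware of a better earlier bound for the free version, or of any hardness result.

We show that the complexity of choosing the line is quasi-polynomial. In the table, $N^{\Theta(\log k)}$ means that we give an $N^{\mathcal O(\log k)}$ time algorithm, and that ETH excludes both $f(k)N^{o(\log k)}$ time, for any computable $f$, and $N^{o(\log N)}$ time.

| Distance | Line given | Directed | Free |
|---|---|---|---|
| $L_1$, $L_\infty$ | polynomial [10] | polynomial | $N^{\Theta(\log k)}$ |
| $L_2^2$ | polynomial [17] | polynomial | $N^{\Theta(\log k)}$ |
| $L_2$, additive error $2^{-N}$ | polynomial | $N^{\Theta(\log k)}$ | $N^{\Theta(\log k)}$ |

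The lower bounds in the last row also hold in $L_p$ for every fixed rational $p>1$. All our hard instances use weights whose ratios are superpolynomial in $n$. We claim no hardness for unit weights or for constant relative error.

The algorithms use Gusfield's doubling argument for parametric shortest paths [11], which also underlies the stochastic routing algorithm of Nikolova et al. [16]. In $L_2$ we first construct approximate median candidates that are rational functions of the line.

The main work is in the lower bound. Carstensen [5], Mulmuley and Shah [14], and Gajjar and Radhakrishnan [9] constructed graphs whose shortest path changes $n^{\Omega(\log n)}$ times as a parameter varies. We borrow their idea that one real parameter can make distant parts of a path agree on logarithmically many digits. Having many changes does not by itself make optimization hard, and demand points cannot prescribe arbitrary edge weights. We therefore construct a quadratic form that couples only consecutive variables and the parameter, and whose zeros we know exactly. We then realize this form with demand points, so that the parameter is the position of the line.

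## 2 Preliminaries

Coordinates, weights and the prescribed direction are rational. We assume that $k\ge2$ in the running times, and write $\mathrm{OPT}$ for the optimal cost. The optimum is attained, because useful facilities lie in a bounded region and collinearity is a closed condition. Coinciding demand points are allowed, since they can be merged. Higher precision in $L_2$ can be obtained by padding the input.

We use two consequences of ETH. First, 3-colorability of a graph with $z$ vertices cannot be decided in $2^{o(z)}$ time [12]. Second, for any computable $f$, the existence of an $m$-clique in a graph with $\nu$ vertices cannot be decided in $f(m)\nu^{o(m)}$ time [6].

We also need the following consequence of cylindrical algebraic decomposition, see [3].

**Lemma 1.** *Any $e$ polynomials of degree at most $D$ in two real variables, with rational coefficients, attain $(eD)^{\mathcal O(1)}$ sign vectors. These vectors, with an algebraic point realizing each, can be computed in time polynomial in $e$, $D$ and the bit length of the coefficients.*

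To *branch* on a set of comparisons between rational functions means to list their possible joint outcomes with Lemma 1 and to continue separately with each outcome.

**Lemma 2.** *Consider a DAG with a source, a sink and $e$ edges, possibly parallel. Let the edge weights be rational functions of degree at most $D$ in at most two parameters. We can list $(eD)^{\mathcal O(\log k)}$ source-sink paths with at most $k$ edges so that, wherever all weights are defined, the list contains a lightest such path. The time is $(eD)^{\mathcal O(\log k)}$ times a polynomial in the bit length.*

*Proof.* We may assume that $k\le e$. Replace the DAG by $k+1$ layers of copies of its nodes, with every edge leading to the next layer. After round $i$, a branch stores for every pair of nodes a lightest path with at most $2^i$ edges, if one exists.

Round $0$ compares parallel edges. Round $i+1$ compares, for every pair of nodes, all concatenations of two stored paths, where empty paths are allowed. Each round makes $e^{\mathcal O(1)}$ comparisons of functions of degree $\mathcal O(kD)$, so it splits a branch into $(eD)^{\mathcal O(1)}$ branches. After round $\lceil\log_2k\rceil$, every branch outputs its paths from the source in the first layer to the copies of the sink. □

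## 3 Normalizing the Facility Line

The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ turns $L_\infty$ distances into $L_1$ distances and preserves collinearity. We may therefore use $L_1$ in the algorithms and $L_\infty$ in the lower bound. A *grid point* is a point $(x(A),y(A'))$ with $A,A'\in P$.

**Lemma 3.** *In $L_1$, for every direction, some optimal line of that direction contains a grid point.*

*Proof.* For a horizontal line the vertical distances form a separate term of the cost, which is minimized at a weighted median of the $y$-coordinates. Vertical lines are symmetric.

Otherwise let $\chi$ be $y=ax+b$ with a fixed $a\neq0$. Fix the assignment of points to facilities in an optimal solution, and let $x_1,\dots,x_{k'}$ be the $x$-coordinates of the facilities in use. The cost is a nonnegative function of $(b,x_1,\dots,x_{k'})$. It is linear on every cell of the arrangement of the hyperplanes $x_j=x(A)$ and $ax_j+b=y(A)$, where $A$ is assigned to $j$.

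The normals of these hyperplanes span the space, so the minimum is attained where $k'+1$ independent hyperplanes meet. Two of them belong to the same facility and are of different types. That facility is a grid point. □

For $L_2^2$, let $\pi_a(A)=x(A)+a\,y(A)$. If $q$ lies on the line $y=ax+b$, then

$$(1+a^2)\,d(A,q)=(\pi_a(A)-\pi_a(q))^2+(y(A)-a\,x(A)-b)^2 .$$

The second term does not depend on $q$. Its weighted sum is minimized when the line passes through the weighted centroid of $P$. Let $S_{xx},S_{xy},S_{yy}$ be the weighted second moments of $P$ about the centroid, and let $K(a)$ be the optimal one-dimensional weighted $k$-means cost of $\pi_a(P)$. The best cost $\mathrm{opt}(a)$ for slope $a$ then satisfies

$$(1+a^2)\,\mathrm{opt}(a)=S_{yy}-2aS_{xy}+a^2S_{xx}+K(a).\tag{1}$$

The best vertical line also passes through the centroid. With the algorithms for a given line [10,17], we obtain the following.

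**Theorem 4.** *The directed version reduces to $n^2$ instances with a given line in $L_1$ and $L_\infty$, and to one such instance in $L_2^2$. In these cases it can be solved in polynomial time.*

In $L_2$ and $L_2^2$, the bisector of two facilities is perpendicular to $\chi$. Hence the clusters can be taken to be intervals in the order of the projections of $P$ onto $\chi$. For a given line, the cost of an interval is the minimum of a convex function of one variable. Dynamic programming then solves the Euclidean problem on a given line within $2^{-N}$ in polynomial time.

## 4 Computing Collinear k-median

**Theorem 5.** *The free version in $L_1$, $L_\infty$ and $L_2^2$ can be solved exactly in $n^{\mathcal O(\log k)}N^{\mathcal O(1)}$ time.*

*Proof.* Axis-parallel lines are handled by Theorem 4. In $L_1$ we try every grid point as the origin and consider the lines $y=ax$ with $a\ne0$, which suffices by Lemma 3.

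We recall the median DAG of [10]. The weighted distance $D(A,x)$ from $A$ to $(x,ax)$ is convex and piecewise linear in $x$. Thus the facilities can be chosen among the *median candidates* $x(A)$ and $y(A)/a$. By convexity, facilities $x_1\le\dots\le x_{k'}$ have the total cost

$$\sum_A D(A,x_1)+\sum_{i<k'}\sum_A\min\big(D(A,x_{i+1})-D(A,x_i),\,0\big).$$

Solutions are therefore source-sink paths with at most $k+1$ edges in a DAG on the sorted candidates.

We branch on the order of the candidates and the signs inside the absolute values, and then on all comparisons between $D(A,x)$ and $D(A,x')$ for candidates $x,x'$. In each of the $n^{\mathcal O(1)}$ branches, every edge weight has the form $\alpha+\beta a+\gamma/a$. Lemma 2 lists $n^{\mathcal O(\log k)}$ sets of candidates, and one of them is optimal at an optimal slope.

For a listed set, the true cost is a continuous function of $a\ne0$ with polynomially many pieces of the same form. We evaluate it at the breakpoints, at the isolated stationary points and at one point of every piece. All these values are algebraic of degree at most two, so they can be compared in polynomial time.

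In $L_2^2$ we branch on the order of $\pi_a(P)$. The one-dimensional cost of an interval is a quadratic polynomial in $a$. Lemma 2, applied to the DAG whose edges are the intervals, lists $n^{\mathcal O(\log k)}$ partitions. By (1), for each of them it remains to minimize a quadratic polynomial divided by $1+a^2$. □

For $L_2$ we need a substitute for the median candidates. Let $\vec u=(1-a^2,2a)/(1+a^2)$, and write the points of $\chi$ as $x\vec u+b\vec u^\perp$. It suffices to consider $|a|\le1$ and $|b|\le2^{N+1}$. Put

$$x_A=\langle A,\vec u\rangle,\qquad h_A=\langle A,\vec u^\perp\rangle-b,\qquad \delta=2^{-3N-4},\qquad \rho_A(x)=\sqrt{(x-x_A)^2+h_A^2+\delta^2}.$$

Here $x_A$ and $h_A$ are rational functions of $(a,b)$, and $\rho_A$ exceeds the true distance by at most $\delta$.

We remove the square roots following Newman [15]. Let $\Pi(\rho)=\prod_{i=-J}^{J}(\rho+2^i)^J$. For $\rho\in[2^{-J},2^J]$ we have $|\Pi(-\rho)|\le3^{-J}\Pi(\rho)$, because some $2^i$ lies in $[\rho/2,\rho]$. Hence

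$$\tilde\rho=\rho\cdot\frac{\Pi(\rho)-\Pi(-\rho)}{\Pi(\rho)+\Pi(-\rho)}$$

approximates $\rho$ with relative error at most $3^{1-J}$. It is a rational function of $\rho^2$ of degree $\mathcal O(J^2)$. We let $J$ be a sufficiently large constant multiple of $N^2$.

**Lemma 6.** *For a nonempty $C\subseteq P$, we can construct in $N^{\mathcal O(1)}$ time a list of rational functions of $(a,b)$, of degree $N^{\mathcal O(1)}$, with the following property. For every $(a,b)$ in the above range, one of them is defined and is within $\delta$ of the minimizer $x^*$ of $f(x)=\sum_{A\in C}w(A)\rho_A(x)$.*

*Proof.* Fix $(a,b)$, and let $R=\min_{A\in C}\rho_A(x^*)$ be attained at $A_0$. For complex $z$ with $|z-x^*|\le R/100$, we have $|\rho_A(z)^2/\rho_A(x^*)^2-1|<0.021$ for all $A\in C$. Thus $f$ is analytic on this disc. Since

$$f''(z)=\sum_{A\in C}w(A)(h_A^2+\delta^2)\rho_A(z)^{-3},$$

the function $g=f'/f''(x^*)$ satisfies $g(x^*)=0$ and $|g'-1|\le1/20$ there. Consequently $g$ is injective on the disc and has an analytic inverse on $|y|\le R/200$, with $|g^{-1}(y)-x^*|\le R/100$.

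Take distinct real $z_1,\dots,z_D$ within $R/1000$ of $x^*$, and interpolate $g^{-1}$ at the points $y_i=g(z_i)$. The value of the interpolating polynomial at $0$ is

$$\hat x=\sum_i z_i\prod_{j\ne i}\frac{f'(z_j)}{f'(z_j)-f'(z_i)}.\tag{2}$$

Hermite's contour integral formula for the interpolation error, applied to $g^{-1}-x^*$, gives

$$|\hat x-x^*|\le\frac R{100}\prod_i\frac{|y_i|}{R/200-|y_i|}\le R\,3^{-D}.$$

This is at most $\delta/2$ for a suitable $D=\Theta(N)$.

Let $\sigma$ be the power of two in $(R/4000,R/2000]$. Since $|x^*-x_{A_0}|\le R$, we can use the nodes $z_i=x_{A_0}+(l+i/D)\sigma$ for some integer $l$ with $|l|\le4000$. As $\delta\le R\le 2^{\mathcal O(N)}$, there are $\mathcal O(nN)$ possible triples $(A_0,\sigma,l)$. For each of them we list (2), with $\rho_A$ replaced by $\tilde\rho_A$ in $f'(z)=\sum_{A\in C} w(A)(z-x_A)/\rho_A(z)$. These rational functions have polynomial degree and bit length.

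For the correct triple, all $z_i$ and $f'(z_i)$ are at most $2^{\mathcal O(N)}$ in absolute value, and all denominators in (2) are at least $2^{-\mathcal O(N)}$ in absolute value. The replacement therefore changes $\hat x$ by at most $2^{\mathcal O(N^2)}3^{-J}\le\delta/2$. □

**Theorem 7.** *In $L_2$, a solution of cost at most $\mathrm{OPT}+2^{-N}$ can be found in $N^{\mathcal O(\log k)}$ time, in both the free and the directed version.*

*Proof.* In the directed version we make the direction horizontal by a rational similarity of ratio at least $1$, and fix $a=0$.

Within the allowed range of $(a,b)$, we branch on the order of the $x_A$ and apply Lemma 6 to every interval $C$ of that order. We then branch on which candidates are defined and have absolute value at most $2^{N+2}$, and discard the others. Each remaining candidate $x$ for $C$ gives an edge spanning $C$, of weight $\sum_{A\in C}w(A)\tilde\rho_A(x)$.

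Let $W\le2^{2N}$ be the total weight of $P$. At any parameters of the branch, the weight of a path is within $2W\delta$ of the true cost of serving its intervals from its candidates. At optimal parameters, Lemma 6 gives a path of true cost at most $\mathrm{OPT}+2W\delta$.

We list paths with Lemma 2. For each of them we minimize its weight over the parameters of its branch, up to an error $W\delta$, by binary search with Lemma 1. The best solution found costs at most $\mathrm{OPT}+7W\delta<\mathrm{OPT}+2^{-N-1}$. Rounding $a$, $b$ and the positions along the line to $\mathcal O(N)$ bits preserves collinearity and adds at most $2^{-N-1}$. □

## 5 Encoding Cliques in a Chain

Let $m\ge2$, $r=2^m$ and $s=(s_1,\dots,s_r)\in\{0,\dots,U\}^r$. For $I\subseteq\{1,\dots,m\}$, let $s[I]$ be the entry with index $1+\sum_{g\in I}2^{g-1}$.

**Definition 8.** *The sequence $s$ is affine if there are $d_1,\dots,d_m$ such that $s[I]=s[\emptyset]+\sum_{g\in I}d_g$ for all $I$.*

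Being affine relates entries that are far apart. Nevertheless, with one shared real variable, it can be tested through consecutive entries only.

**Lemma 9.** *In $(rU)^{\mathcal O(1)}$ time we can construct a quadratic form $F(s,t)$ and a linear form $z(s)$ such that:*

1. *For affine $s\in\{0,\dots,U\}^r$ we have $F(s,t)=(t-rz(s))^2$. For all other $s\in\{0,\dots,U\}^r$ and all real $t$ we have $F(s,t)\ge1$.*
2. *The coefficients of $F$ are integers. The coefficients of $F$ and $z$ have absolute value $(rU)^{\mathcal O(m)}$.*
3. *The coefficient of $t^2$ is $1$. The coefficient of $s_js_{j+1}$ is $-2c_j$ for a positive integer $c_j$, and no other product of two different entries occurs.*

*Proof.* A *block* of height $h\in\{1,\dots,m\}$ is an index interval $(i2^h,(i+1)2^h]$. Let $f_B$ and $l_B$ be the first and the last entry of $s$ in a block $B$, and call $l_B-f_B$ its *span*. If $h\ge2$, the left and right halves of $B$ are denoted by $B'$ and $B''$.

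A block is *regular* if, for each $g$, all its sub-blocks of height $g$ have the same span $D_g$. By induction on $g$, all these sub-blocks are then translates of each other. It follows that the whole sequence is regular exactly when it is affine.

*The form.* Let $Z=32rU$ and $\varepsilon_h=Z^{m-h}$. We assign integers $(\alpha_B,\beta_B)$ to the blocks from the top, starting with $(-1,1)$. If $B$ has height $h\ge2$ and the pair $(\alpha,\beta)$, then

$$\alpha_{B'}=-\varepsilon_{h-1}+\alpha-\beta,\qquad \beta_{B'}=\varepsilon_{h-1}+\alpha+\beta,$$
$$\alpha_{B''}=-\varepsilon_{h-1}+\alpha+\beta,\qquad \beta_{B''}=\varepsilon_{h-1}-\alpha+\beta.$$

By induction, $-\alpha_B$ and $\beta_B$ lie in $[\varepsilon_h/2,2\varepsilon_h]$ for every block of height $h$.

For height $1$ let $z_B=\alpha_Bf_B+\beta_Bl_B$. For larger heights let

$$z_B=\frac{z_{B'}+z_{B''}}2,\qquad \rho_B=\alpha_B\,l_{B'}-\beta_B\,f_{B''}.$$

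Note that $\rho_B$ involves two consecutive entries. Let $z$ be the form $z_B$ of the top block, and define

$$F_0(s,t)=\sum_{h(B)=1}2^{1-m}(t-z_B)^2-\sum_{h(B)\ge2}2^{h(B)-m}\rho_B^2,\qquad F(s,t)=r^2F_0(s,t/r).$$

Every pair $(j,j+1)$ is the middle pair of exactly one block $B$, and then $c_j=r2^{h(B)}|\alpha_B\beta_B|$. This gives properties 2 and 3.

Repeated use of the identity $\frac12(t-x)^2+\frac12(t-y)^2=(t-\frac{x+y}2)^2+(\frac{x-y}2)^2$ yields

$$F_0(s,t)=(t-z)^2+\sum_{h(B)\ge2}2^{h(B)-m}\left[\Big(\frac{z_{B'}-z_{B''}}2\Big)^2-\rho_B^2\right].\tag{3}$$

*Regular blocks.* We claim that a regular block of height $h$ satisfies

$$z_B=\sum_{g<h}\varepsilon_gD_g+\alpha_Bf_B+\beta_Bl_B.\tag{4}$$

For $h=1$ this is the definition. For the inductive step we use

$$\alpha_{B'}+\beta_{B'}=2\alpha_B,\quad \alpha_{B''}+\beta_{B''}=2\beta_B,\quad \beta_{B'}-\alpha_{B''}=2\varepsilon_{h-1},\quad \alpha_{B'}=-\beta_{B''}.$$

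The last two terms of (4) equal $2\alpha_Bf_B+\beta_{B'}D_{h-1}$ for $B'$, and $2\beta_Bl_B-\alpha_{B''}D_{h-1}$ for $B''$. Averaging proves (4).

Now assume only that the two halves of $B$ are regular, with spans $D'_g$ and $D''_g$, and let $\Delta_g=D'_g-D''_g$. The same terms can be written as $2\alpha_Bl_{B'}-\alpha_{B'}D'_{h-1}$ and $2\beta_Bf_{B''}+\beta_{B''}D''_{h-1}$. Therefore

$$z_{B'}-z_{B''}=\sum_{g<h}\varepsilon_g\Delta_g+(\beta_B-\alpha_B)\Delta_{h-1}+2\rho_B.\tag{5}$$

If $B$ is regular, all $\Delta_g$ vanish, and so does the bracket of $B$ in (3). This proves property 1 for affine $s$.

*Irregular blocks.* If $s$ is not affine, let $B$ be an irregular block of the smallest height $h$. Then (5) applies and some $\Delta_g$ is nonzero. Since $|\Delta_g|\le2U<Z$, the sum in (5) is a nonzero multiple of $\varepsilon_{h-1}=Z\varepsilon_h$. The other two terms together have absolute value at most $16U\varepsilon_h$. Hence $|z_{B'}-z_{B''}|\ge Z\varepsilon_h/2$, and the positive term of $B$ in (3) is at least

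$$\frac4r\cdot\frac{Z^2\varepsilon_h^2}{16}=256rU^2\varepsilon_h^2 .$$

The brackets of all lower blocks vanish. At each height $g\ge h$ the factors $2^{g-m}$ add up to $1$, and $|\rho|\le4U\varepsilon_g$ for every block. The negative terms thus total at most $\sum_{g\ge h}16U^2\varepsilon_g^2\le32U^2\varepsilon_h^2$. So $F_0\ge1$, and $F\ge1$. □

**Lemma 10.** *Given a graph on the vertices $1,\dots,\nu$ and an integer $m\ge2$, let $r=2^m$ and $U=4m\nu^3$. In $(rU)^{\mathcal O(1)}$ time we can construct a chain*

$$E(s,t)=t^2+\sum_{j=1}^r\big(u_j(s_j)+v_jts_j\big)-\sum_{j=1}^{r-1}c_j(s_j+s_{j+1})^2$$

*with integers $v_j$, integers $c_j\ge1$ and convex functions $u_j:\{0,\dots,U\}\to\mathbb Z$. An integer $M=(rU)^{\mathcal O(m)}$ bounds $r$, $U$ and all $|v_j|$, $c_j$, $|u_j(i)|$. Moreover:*

1. *If the graph has an $m$-clique, then $E(s,t)=0$ for some $s\in\{0,\dots,U\}^r$ and $|t|\le M$.*
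2. *Otherwise $E(s,t)\ge1$ for all $s\in\{0,\dots,U\}^r$ and all real $t$.*

*Proof.* We use a standard Sidon set and label a vertex $x$ with $3\nu x^2+x\le4\nu^3$. The sum of the labels of $x$ and $y$ determines $x+y$ and $x^2+y^2$, and hence the multiset $\{x,y\}$.

We impose three kinds of conditions, each on a single entry:

- $s[\emptyset]=0$;
- every $s[\{g\}]$ is a label;
- every $s[\{g,g'\}]$ with $g\ne g'$ is the sum of the labels of the endpoints of an edge.

An affine sequence in $\{0,\dots,U\}^r$ satisfying these conditions exists exactly when the graph has an $m$-clique, whose labels are then $d_1,\dots,d_m$.

Let $\phi_j(i)=1$ if $s_j=i$ violates a condition, and $\phi_j(i)=0$ otherwise. By Lemma 9, $E=F+\sum_j\phi_j(s_j)$ has properties 1 and 2.

Let $a_j$ be the coefficient of $s_j^2$ in $F$. It is the value of $F$ at a unit vector and $t=0$, so $a_j\ge0$. With $c_0=c_r=0$, the chain has the stated form for $u_j(i)=(a_j+c_{j-1}+c_j)i^2+\phi_j(i)$. The second differences of $u_j$ are at least $2-2=0$, so $u_j$ is convex. □

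From now on, $\mathcal O^*(y)$ denotes a quantity of absolute value at most $M^cy$, where the constant $c$ depends only on the distance function. We put $\Lambda=M^C$ for an integer constant $C$ much larger than the finitely many constants $c$ that occur. In particular, every $\mathcal O^*(1/\Lambda)$ term below is smaller than $1/10$.

## 6 Embedding the Chain in $L_p$

Fix a rational $p>1$ or $p=\infty$. We treat the free version and, for $p<\infty$, the directed version with horizontal lines. Let $\eta$ be a fixed negative power of $\Lambda$ such that $\eta\le\Lambda^{-3}$ and, if $p<\infty$, also $\eta^{p-1}\le\Lambda^{-2}$.

Let $\ell=100rU$ and $X=2\ell$. For $i\in\{-1,1,2,\dots,2r+1\}$, *station* $i$ is centered at $(iX,0)$. Heavy points will force exactly one facility near each station. The *offset* of this facility is its $x$-coordinate minus $iX$.

- In the directed version, $k=2r+2$ and we put $\kappa(x)=1$.
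- In the free version, $k=2r+3$ and we put $\kappa(x)=x/X$. The additional facility will be at the origin.

In both cases the relevant lines are

$$\chi_t:\quad y=\eta\,t\,\kappa(x).$$

Stations $-1$ and $1$ produce the term $t^2$ of the chain, and stations $2j$ and $2j+1$ store $s_j$.

**Lemma 11.** *We can place two weighted points within distance $1$ of each of $(X,0)$ and $(-X,0)$, and choose $\Gamma_0=\mathcal O^*(\Lambda/\eta)$, so that the following holds. Let $\chi_t$ have slope in $[-\frac12,\frac12]$, and let $\Gamma$ be the cost of serving each of the two pairs from one facility on $\chi_t$.*

1. *If $t=\mathcal O^*(1)$, then $\Gamma\le\Gamma_0+t^2+\mathcal O^*(1/\Lambda)$ for some offsets in $[-1,1]$.*
2. *If $\Gamma\le\Gamma_0+\mathcal O^*(1)$, then $t=\mathcal O^*(1)$ and $\Gamma\ge\Gamma_0+t^2-\mathcal O^*(1/\Lambda)$.*

*Proof.* Let $\lambda=\Lambda\eta$.

**Case 1.** $p=\infty$. Here the line is $y=ax$ with $a=\eta t/X$. Let $w=X/(2\eta^2)$ and $\Gamma_0=6w\lambda$. We use the points $(\pm(X-\lambda),-\lambda)$ of weight $2w$ and the points $(\pm(X+\lambda),\lambda)$ of weight $w$.

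A facility $(X+\xi,y)$ on the line satisfies $(1-a)y=aX+a(\xi-y)$. The cost of the right pair, divided by $w$, is therefore at least

$$3\lambda+2\max(\xi,y)-\min(\xi,y)\ \ge\ 3\lambda+y+|\xi-y|\ \ge\ 3\lambda+\frac{aX}{1-a}.$$

Equality holds where the line crosses the segment joining the pair, and it does cross this segment when $t=\mathcal O^*(1)$. The left pair gives the same bound with $-a$ in place of $a$. After multiplying by $w$, the two bounds add up to $\Gamma_0+t^2/(1-a^2)$. Both claims follow.

**Case 2.** $p<\infty$. The function $\psi(y)=\|(1,1+y)\|_p$ is convex, 1-Lipschitz and smooth near $0$, with $\psi''(0)>0$. Hence $\varphi(y)=\psi(y)+\psi(-y)-2\psi(0)$ equals $\psi''(0)y^2+\mathcal O(y^4)$ near $0$. By convexity, $\varphi(y)=\Omega(\min(y^2,|y|))$ everywhere.

We use the points $(X\pm\lambda,-\lambda)$ and $(-X\pm\lambda,\lambda\kappa(-X))$. All four have a rational weight $w$ such that $2w\lambda\psi''(0)=\Lambda^2+\mathcal O(\Lambda)$. Let $\Gamma_0=4w\lambda\psi(0)$. When both offsets are $0$, the cost is $\Gamma_0+2w\lambda\varphi(t/\Lambda)$. For $t=\mathcal O^*(1)$ this equals $\Gamma_0+t^2+\mathcal O^*(1/\Lambda)$, which proves the first claim.

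A pair served at offset $\xi$ costs at least $2w|\xi|$. Under the assumption of the second claim, both offsets are thus $\mathcal O^*(\lambda)$. By the triangle inequality, a pair at vertical distance $y$ from its facility costs at least $2w\|(\lambda,y)\|_p$. An offset $\xi$ changes $y$ by at most $\eta|t\xi|$, and $w\eta\lambda=\mathcal O(\Lambda^2\eta)=\mathcal O(1/\Lambda)$. Therefore

$$\Gamma\ge\Gamma_0+2w\lambda\varphi(t/\Lambda)-\mathcal O^*(|t|/\Lambda).$$

The middle term is $\Omega(\min(t^2,|t|))$, so $t=\mathcal O^*(1)$. The expansion of $\varphi$ now gives the second claim. □

**Variables.** Let $V=2MU$, $\tau=rV/2$ and $c_0=0$. For $1\le j\le r$ and $0\le i\le U$, put

$$g_j(i)=u_j(i)+(v_j\tau-4c_{j-1}U)\,i+H,$$

where $H=\mathcal O^*(1)$ is chosen so that always $g_j(i)\ge4V(M+\tau)$. Fix $j$, let $x_0=2jX$, and define

$$\omega_{j,i}=\frac{V+v_ji}{\eta\,\big(\kappa(x_0+i)+\kappa(x_0+X+i)\big)}.$$

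These weights are positive, with $\omega_{j,i}=\mathcal O^*(1/\eta)$ and $1/\omega_{j,i}=\mathcal O^*(\eta)$. Writing $\omega_i$ for $\omega_{j,i}$, *gadget* $j$ consists of the following points.

- For $0\le i\le U$, the *sites* $A_{j,i}$ and $A'_{j,i}$ have $x$-coordinates $x_0+i$ and $x_0+X+i$. Both have weight $\omega_i$ and $y$-coordinate $-g_j(i)/(2\omega_i)$.
- For $1\le i\le U$, the $i$-th *fence point* lies on the $x$-axis at $x_0+\ell+i-1+\frac{\omega_i}{\omega_{i-1}+\omega_i}$. Its weight is $\omega_{i-1}+\omega_i$.
- Two *counterweights* lie on the $x$-axis at $x_0-U-2$ and $x_0+X+U+2$. Their weights are $\sum_{i>0}\omega_i$ and $\sum_{i<U}\omega_i$, respectively.

The signed heights of $\chi_t$ above $A_{j,i}$ and $A'_{j,i}$ have the weighted sum

$$h_j(i,t)=(V+v_ji)\,t+g_j(i).\tag{6}$$

By the choice of $H$, both heights are nonnegative when $|t|\le M+\tau$.

For $\sigma\in\{0,\dots,U\}$, *split* $\sigma$ assigns the left counterweight, all $A_{j,i}$ and the first $\sigma$ fence points to the facility of station $2j$. It assigns the rest of the gadget to the facility of station $2j+1$. The *horizontal cost* of an assignment is its cost when only the differences of $x$-coordinates are counted.

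**Lemma 12.** *There is $C_j=\mathcal O^*(1/\eta)$ such that, for every split $\sigma$, the horizontal cost of gadget $j$ without $A_{j,\sigma}$ and $A'_{j,\sigma}$ is at least $C_j$. Equality holds when both offsets are $\sigma$.*

*Proof.* Consider the points assigned to station $2j$. On each side of $A_{j,\sigma}$, their total weight is $\sum_{i>0}\omega_i+\sum_{i<\sigma}\omega_i$. Similarly, the points assigned to station $2j+1$ have weight $\sum_{i<U}\omega_i+\sum_{i>\sigma}\omega_i$ on each side of $A'_{j,\sigma}$. The cost in question thus attains its minimum $C_{j,\sigma}$ whenever both offsets are in $[\sigma-1,\sigma+1]$.

Now give both facilities the offset $\xi\in[\sigma-1,\sigma]$. The horizontal cost of the whole gadget is $C_{j,\sigma-1}+2\omega_{\sigma-1}(\xi-\sigma+1)$ for split $\sigma-1$, and $C_{j,\sigma}+2\omega_\sigma(\sigma-\xi)$ for split $\sigma$. At $\xi=\sigma-1+\omega_\sigma/(\omega_{\sigma-1}+\omega_\sigma)$, fence point $\sigma$ is halfway between the facilities, so the two costs are equal. Their second terms are equal as well. Hence $C_{j,\sigma-1}=C_{j,\sigma}$. □

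**Links.** For $1\le j<r$, *link* $j$ consists of $2U$ points of weight $2c_j$. They lie on the $x$-axis at $(2j+1)X+\ell+(2i-1)/4$, for $1\le i\le 2U$.

Let the facilities of stations $2j+1$ and $2j+2$ have offsets $\xi$ and $\xi'$. Let $J_j(\xi,\xi')$ be the horizontal cost of the link when each point uses the horizontally closer of the two. This function is $4c_jU$-Lipschitz in each argument. For integers $\xi,\xi'\in[0,U]$ the first $\xi+\xi'$ points go left, and summing their distances and those of the remaining points gives

$$J_j(\xi,\xi')=2c_j(2U\ell-U^2)+4c_jU\xi'-c_j(\xi+\xi')^2 .$$

Together with (6) and the definition of $g_j$, this yields

$$t^2+\sum_{j=1}^rh_j(s_j,t)+\sum_{j=1}^{r-1}J_j(s_j,s_{j+1})=E(s,t+\tau)+T_0,\tag{7}$$

where $T_0=rH-\tau^2+\sum_j2c_j(2U\ell-U^2)=\mathcal O^*(1)$.

**Guards and pivot.** Let $T_1=T_0+\Gamma_0+\sum_jC_j$, and choose an integer $G\ge|T_1|+1$ with $G=\mathcal O^*(\Lambda/\eta)$. Every station $i$ receives two *guards* $(iX\pm(U+1),0)$ of weight $G$. In the free version we also put a *pivot* at the origin, whose weight is the total weight of all other points. The threshold is

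$$T=4(r+1)(U+1)G+T_1 .$$

**Proposition 13.** *If the graph has an $m$-clique, then $\mathrm{OPT}\le T+1/10$. Otherwise $\mathrm{OPT}\ge T+1/2$.*

*Proof.* Suppose that $E(s,t+\tau)=0$ with $|t+\tau|\le M$. We use the line $\chi_t$, with a facility at the pivot if there is one. The facilities of stations $\pm1$ are placed by Lemma 11. Both facilities of gadget $j$ get the offset $s_j$, and we use split $s_j$. The sites $A_{j,s_j}$ and $A'_{j,s_j}$ then cost exactly $h_j(s_j,t)$.

Consider the other gadget points, the links and the guards. Each of these points is at horizontal distance at least $1$ and vertical distance $\mathcal O^*(\eta)$ from its facility. Its distance exceeds the horizontal distance by $\mathcal O^*(\eta^p)$ if $p<\infty$, and by $0$ if $p=\infty$. Their total weight is $\mathcal O^*(\Lambda/\eta)$, so the total excess is $\mathcal O^*(1/\Lambda)$. By Lemma 12 and (7), the solution costs at most $T+\mathcal O^*(1/\Lambda)$.

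Conversely, take a solution of cost below $T+1/2$. In the free version, translate all facilities so that the one nearest to the pivot moves to the origin. By the triangle inequality and the weight of the pivot, the cost does not increase.

Every guard has a facility within distance $(T+1)/G\le4(r+1)(U+1)+1$. Thus every station has a facility within $\ell/10$ of its center. Together with the facility at the pivot, if there is one, these are all $k$ facilities. It follows that:

- the line is some $\chi_t$ with slope $a\in[-\frac12,\frac12]$;
- the points around a station are served by the facility of that station;
- fence and link points are served by one of the two neighboring stations.

In particular, the guards cost at least $4(r+1)(U+1)G$.

Let $s_j$ be the number of fence points of gadget $j$ that are horizontally closer to its left facility. Let $\Delta_j\ge0$ be the true cost of $A_{j,s_j}$ and $A'_{j,s_j}$. By Lemma 12, the gadget costs at least $C_j+\Delta_j$. Both its offsets differ from $s_j$ by at most $\Delta_j/\omega_{j,s_j}=\mathcal O^*(\eta\Delta_j)$. Using the Lipschitz bound for the links, and subtracting the guards, $\Gamma_0$ and the $C_j$, we obtain

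$$(\Gamma-\Gamma_0)+\big(1-\mathcal O^*(\eta)\big)\sum_j\Delta_j+\sum_jJ_j(s_j,s_{j+1})<T_0+\tfrac12.\tag{8}$$

Hence $\Gamma\le\Gamma_0+\mathcal O^*(1)$. Lemma 11 gives $t=\mathcal O^*(1)$ and $\Gamma-\Gamma_0\ge t^2-\mathcal O^*(1/\Lambda)$. Then $a=\mathcal O^*(\eta)$, and (8) gives $\sum_j\Delta_j=\mathcal O^*(1)$.

The vertical distance from a site to $\chi_t$ is at most $1+|a|$ times its distance to any point of $\chi_t$. So $(1+|a|)\Delta_j\ge h_j(s_j,t)$, and thus $\Delta_j\ge h_j(s_j,t)-\mathcal O^*(\eta)$. Substituting these bounds in (8) and using (7), we get

$$E(s,t+\tau)<\tfrac12+\mathcal O^*(1/\Lambda)<1 .$$

By Lemma 10, the graph has an $m$-clique. □

## 7 Embedding the Chain in $L_2^2$

We first rewrite the chain. In this section we put $s_0=U$, $s_{r+1}=0$ and $c_0=c_r=1$, and we let $\sigma_j=s_j+s_{j+1}-U$ for $0\le j\le r$. Define $y_0=0$ and $y_j=-v_j-y_{j-1}$. Then $-\sum_jy_j\sigma_j$ and $\sum_jv_js_j$ differ by a constant. Hence

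$$E(s,t)=t^2+v_0t+\sum_{j=1}^r\bar u_j(s_j)-\sum_{j=0}^r\big(c_j\sigma_j^2+ty_j\sigma_j\big)\tag{9}$$

for a suitable $v_0$. The functions $\bar u_j$ arise from the $u_j$ by adding affine functions and, for $j=1$ and $j=r$, the squares $\sigma_0^2$ and $\sigma_r^2$. They remain convex. Their values, $v_0$ and the $y_j$ are all $\mathcal O^*(1)$.

Let $\ell=\Lambda$, $\eta=\Lambda^{-2}$ and $k=r+5$. We start with the following points.

- For $0\le j\le r$, *anchor* $j$ is the point $(2j\ell,\,y_j/\eta)$ of weight $1/(4c_j)$.
- For $1\le j\le r$, *fence* $j$ consists of $U$ points of weight $1/(2\ell)$ on the $x$-axis. The $i$-th of them is at $(2j-1)\ell+\frac12(\bar u_j(i)-\bar u_j(i-1))$. By convexity, they are ordered from left to right.

Define

$$C_0=\frac{rU\ell}2-\sum_{j=1}^r\frac{\bar u_j(0)+\bar u_j(U)}2 .$$

Let $o$ be the weighted centroid of these points, and let $R=4(r+1)\ell$. We add four more anchors, which do not move the centroid.

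The first two are $o\pm(R,Y)$ and have weight $1$. We choose $Y$ so that $S_{xy}=-v_0/(2\eta)$. Before this step $S_{xy}=\mathcal O^*(\ell/\eta)$, so $Y=\mathcal O^*(1/\eta)$. Now let $T=S_{yy}+C_0$.

The other two are $o\pm(2R,0)$, and they change only $S_{xx}$. We choose their common weight so that $S_{xx}=T+\eta^{-2}$. Before this step $S_{xx}=\mathcal O^*(\ell^2)$, while $\eta^{-2}=\ell^4$, so this weight exceeds $1$.

There are now exactly $k$ anchors. Their $x$-coordinates are at least $2\ell$ apart, their $y$-coordinates are $\mathcal O^*(1/\eta)$, and their weights are at least $1/(4M)$. For $a=\eta t$, equation (1) becomes

$$(1+a^2)\big(\mathrm{opt}(a)-T\big)=t^2+v_0t+K(a)-C_0.\tag{10}$$

**Proposition 14.** *If the graph has an $m$-clique, then $\mathrm{OPT}\le T+1/10$. Otherwise $\mathrm{OPT}\ge T+1/2$.*

*Proof.* Consider the one-dimensional instance $\pi_a(P)$, in which anchor $j$ lies at $2j\ell+ty_j$. Suppose that this anchor is served by a center at $2j\ell+\xi_j$. Suppose also that the first $s_j$ points of fence $j$ use center $j-1$ and the others use center $j$.

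A fence point at distance $\ell+\delta$ from its center costs $\ell/2+\delta+\delta^2/(2\ell)$. The values $\delta$ in fence $j$ add up to

$$\bar u_j(s_j)-\tfrac12\big(\bar u_j(0)+\bar u_j(U)\big)-s_j\xi_{j-1}+(U-s_j)\xi_j .$$

Summed over all fences, the coefficient of $\xi_j$ is $-\sigma_j$. We add the anchor costs $(\xi_j-ty_j)^2/(4c_j)$, complete the squares and use (9). The cost of all points except the last four anchors is then

$$C_0+E(s,t)-t^2-v_0t+\sum_{j=0}^r\frac{(\xi_j-ty_j-2c_j\sigma_j)^2}{4c_j}+\sum\frac{\delta^2}{2\ell}.\tag{11}$$

If $E(s,t)=0$ with $|t|\le M$, take $\xi_j=ty_j+2c_j\sigma_j$ and put the remaining centers at the last four anchors. Every $\delta$ is then $\mathcal O^*(1)$. By (10) and (11), $\mathrm{OPT}\le T+\mathcal O^*(1/\Lambda)$.

Conversely, let $\mathrm{OPT}<T+1/2$. Rotating a solution slightly if its line is vertical, we find $a=\eta t$ with $\mathrm{opt}(a)<T+1/2$. By (10),

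$$t^2+v_0t+K(a)-C_0<\tfrac12(1+\eta^2t^2).$$

Since $K(a)\ge0$ and $C_0=\mathcal O^*(\ell)$, this implies $t=\mathcal O^*(\sqrt\ell)$ and $K(a)=\mathcal O^*(\ell)$.

In an optimal clustering of $\pi_a(P)$, every anchor therefore has a center within $\mathcal O^*(\sqrt\ell)<\ell/10$ of its $x$-coordinate. These are all $k$ centers, so the clustering has the form considered above. The last two sums in (11) are nonnegative, and hence $E(s,t)<\frac12(1+\eta^2t^2)<1$. By Lemma 10, the graph has an $m$-clique. □

Combining the two embeddings gives the lower bound matching Theorems 5 and 7.

**Theorem 15.** *Consider weighted collinear $k$-median, with numbers written in binary, in one of the following settings:*

1. *the free version in $L_2^2$, in $L_\infty$, or in $L_p$ for a fixed rational $p\ge1$;*
2. *the directed version with horizontal lines in $L_p$ for a fixed rational $p>1$.*

*Assuming ETH, $\mathrm{OPT}$ cannot be computed within additive error $1/10$ in $f(k)N^{o(\log k)}$ time for any computable $f$, nor in $N^{o(\log N)}$ time. Under the same assumption, deciding whether $\mathrm{OPT}$ is at most a given rational number is neither in P nor NP-hard for the free version in $L_1$, $L_\infty$ and $L_2^2$.*

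*Proof.* The case of $L_1$ is equivalent to that of $L_\infty$. In the other cases, start with a graph on $\nu$ vertices and an integer $m\ge2$. Lemma 10 and the constructions of Sections 6 and 7 give an instance with $k=\Theta(2^m)$ and $\mathcal O(rU)$ points. As $\log\Lambda=\mathcal O(m\log(rU))$, all numbers have $(rU)^{\mathcal O(1)}$ bits.

Both $N$ and the construction time are thus $(2^m\nu)^{\mathcal O(1)}$, and $T$ can be computed within $1/20$ in the same time. By Propositions 13 and 14, knowing $\mathrm{OPT}$ within $1/10$ decides whether there is an $m$-clique. An $f(k)N^{o(\log k)}$ time algorithm would do so in $f'(m)\nu^{o(m)}$ time for a computable $f'$, contradicting ETH.

Next, take a 3-coloring instance with $z$ vertices and divide them into $m=\lceil\sqrt z\,\rceil$ groups of size at most $m$. Create a vertex for every proper coloring of every group, and join compatible colorings of different groups. The new graph has $\nu\le m3^m$ vertices, and it has an $m$-clique exactly when the original graph is 3-colorable. Now $N=2^{\mathcal O(\sqrt z)}$, so $N^{o(\log N)}$ time is $2^{o(z)}$ time, again contradicting ETH.

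Finally, $T$ is rational in $L_1$, $L_\infty$ and $L_2^2$, so both lower bounds apply to deciding whether $\mathrm{OPT}\le T+1/4$. By Theorem 5, NP-hardness of this problem would give a quasi-polynomial algorithm for 3-coloring, which ETH excludes. □

## References

1. Alt, H., Arkin, E.M., Brönnimann, H., Erickson, J., Fekete, S.P., Knauer, C., Lenchner, J., Mitchell, J.S.B., Whittlesey, K.: Minimum-cost coverage of point sets by disks. In: SoCG 2006, pp. 449–458 (2006)
2. Bajaj, C.: The algebraic degree of geometric optimization problems. Discrete Comput. Geom. **3**, 177–191 (1988)
3. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
4. Brass, P., Knauer, C., Na, H.-S., Shin, C.-S., Vigneron, A.: Computing k-centers on a line. arXiv:0902.3282 (2009)
5. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
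6. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. **72**(8), 1346–1367 (2006)
7. Chi, S., Lian, J.: A deterministic O(n log n) algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194 (2026)
8. De Soete, G., Carroll, J.D.: K-means clustering in a low-dimensional Euclidean space. In: New Approaches in Classification and Data Analysis, pp. 212–219. Springer (1994)
9. Gajjar, K., Radhakrishnan, J.: Parametric shortest paths in planar graphs. In: FOCS 2019. arXiv:1811.05115
10. Gawrychowski, P., Zatorski, Ł.: Speeding up dynamic programming in the line-constrained k-median. In: IWOCA 2016. LNCS, vol. 9843, pp. 293–305. Springer (2016)
11. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**(4), 512–530 (2001)
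13. Megiddo, N., Supowit, K.J.: On the complexity of some common geometric location problems. SIAM J. Comput. **13**(1), 182–196 (1984)
14. Mulmuley, K., Shah, P.: A lower bound for the shortest path problem. J. Comput. Syst. Sci. **63**(2), 253–267 (2001)
15. Newman, D.J.: Rational approximation to |x|. Michigan Math. J. **11**, 11–14 (1964)
16. Nikolova, E., Kelner, J.A., Brand, M., Mitzenmacher, M.: Stochastic shortest paths via quasi-convex maximization. In: ESA 2006. LNCS, vol. 4168, pp. 552–563. Springer (2006)
17. Wang, H., Zhang, J.: Line-constrained k-median, k-means, and k-center problems in the plane. In: ISAAC 2014. LNCS, vol. 8889, pp. 3–14. Springer (2014)
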